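\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}
\def\<{\langle}\def\>{\rangle}\def\sT{{\sf T}}
\def\tr{{\rm tr}}\def\KL{{\rm KL}}\def\normal{{\sf N}}
\def\cV{\mathcal V}\def\cS{\mathcal S}\def\cP{\mathcal P}
\def\sF{{\sf F}}\def\sR{{\sf R}}\def\hR{\widehat R}\def\eps{\varepsilon}

\begin{document}
\title{A Parisi Formula for Two-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wide two-layer network trained by noisy stochastic gradient descent (SGD) converges to the minimizer of a convex free energy over distributions of neurons. Convexity tells us that the limit is unique, but not what it is. How well does this network fit $n$ examples in dimension $d$? How well does it predict? When $n$ is proportional to $d$, feature learning and memorization are effects of the same order, and for general activations only bounds have been available.

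We determine the limits of the free energy, the training error and (for noisy real labels) the test error. The result holds for every bounded Lipschitz activation, every temperature and every ratio $n/d$, when labels depend on finitely many directions and the remaining coordinates are Gaussian. The answer is a variational formula of Parisi type. Its basis is a proof of the replica symmetry breaking formula for spherical perceptrons with several outputs and arbitrary non-convex bounded Lipschitz potentials. This also gives the free energy and the minimum regularized empirical risk at every finite width.
\end{abstract}

\section{Introduction}

We are given i.i.d.\ examples $(x_i,y_i)\in\R^d\times\R$, $i\le n$, and fit a network with $N$ hidden units,
\[
f_\theta(x)=\frac1N\sum_{\ell=1}^N\sigma_*(x;\theta_\ell),\qquad \sigma_*(x;\theta_\ell)=\sigma(\<w_\ell,x\>,c_\ell).
\]
Here $\theta_\ell=(w_\ell,c_\ell)\in\R^d\times\R^p$, where $c_\ell$ collects a fixed number of further parameters, such as an offset or an output weight. For a probability measure $\rho$ on $\R^{d+p}$ we write $f_\rho=\int\sigma_*(\cdot\,;\theta)\rho(d\theta)$. The training and test errors of a predictor $f$ are
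\[
\hR(f)=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2,\qquad R(f)=\E_{x,y}(y-f(x))^2 .
\]

Mei, Montanari and Nguyen \cite{MMN} studied noisy SGD with weight decay $\lambda$ and inverse temperature $\beta$. For smooth bounded activations, they proved that the distribution of the neurons follows a PDE when $N$ is large and the step size is small, and that the PDE converges to the minimizer of a free energy \cite[Theorems 3 and 4]{MMN}. Their data distribution is arbitrary. Taking it to be the empirical distribution, we find that noisy SGD with many passes over the data converges to the unique minimizer $\rho_*$ of
\begin{equation}\label{eq:F}
F(\rho)=\frac12\hR(f_\rho)+\frac1\beta\KL(\rho\|\gamma),\qquad \gamma=\normal\big(0,I/(\lambda\beta)\big).
\end{equation}
(This differs from their free energy by a constant.) Their analysis singles out sample sizes and inverse temperatures of order $d$. They ask why the solutions found by SGD generalize, and suggest that the theory of glasses may be relevant to the landscape.

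Convergence to $\rho_*$ has since been quantified \cite{NWS,Chi,WC}, and there are upper bounds on its test error \cite{MWE,SWLS}. Exact asymptotics for two-layer networks have required special structure: a frozen first layer \cite{MM}, a Bayes-optimal learner \cite{Aub}, a quadratic activation \cite{ETZK}, or fixed width and enough data to make the landscape trivial \cite{MS}. Montanari and Urbani \cite{MU} analyzed training of wide networks by non-rigorous methods from physics.

The obstacle is already present for one neuron. Gardner's formula \cite{Gar} for the free energy of a perceptron has been proved under convexity or high temperature conditions \cite{ST,Tal}. Beyond these, replica symmetry is expected to break \cite{GR,FP}. Montanari and Zhou \cite{MZ} give a replica prediction for several neurons at zero temperature.

In this paper we prove a formula with no such conditions, at every width, and use it to compute the training and test errors of $\rho_*$. We first describe the formula and the ideas of the proof. We then discuss examples and state the general results.

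\subsection{An informal overview}

Let $n/d\to\alpha$ and $\beta=\beta_0d$, and set $v=1/(\lambda\beta_0)$ and $f_*=f_{\rho_*}$. The minimizer of \eqref{eq:F} solves the Boltzmann equation
\begin{equation}\label{eq:Boltz}
\frac{d\rho_*}{d\gamma}(\theta)\propto\exp\Big\{\frac\beta n\sum_{i=1}^n\big(y_i-f_*(x_i)\big)\,\sigma_*(x_i;\theta)\Big\}.
\end{equation}
The exponent is a sum of order $d$ random non-convex terms, each of order one, in about $d$ variables. Thus each neuron is a sample from a spin glass, although $F$ is convex. The couplings of this spin glass are the residuals, which depend on all the data.

\paragraph{The Parisi functional.}
Fix $N$. For $K\ge1$ let $\zeta_j=j/K$. A \emph{path} is a sequence of symmetric $N\times N$ matrices $0\preceq q_0\preceq\dots\preceq q_{K-1}\preceq I$. We set $q_{-1}=0$, $q_K=I$ and $A_j=q_j-q_{j-1}$. Let $u:\R^N\to\R$ be a random function, and let $g_j\sim\normal(0,A_j)$ be independent of each other and of $u$. Define
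\begin{equation}\label{eq:V}
Y_K=u(g_0+\dots+g_K),\qquad Y_{j-1}=\frac1{\zeta_j}\log\E_{g_j}e^{\zeta_jY_j},\qquad \cV_u(q)=\E Y_0 .
\end{equation}
If $q_{K-1}\prec I$, let $D_j=\sum_{l=j}^K\zeta_lA_l$ and
\begin{equation}\label{eq:S}
\cS(q)=\frac12\Big[\tr(D_1^{-1}q_0)+\sum_{j=1}^{K-1}\frac1{\zeta_j}\log\frac{\det D_j}{\det D_{j+1}}+\log\det D_K\Big].
\end{equation}
This is the matrix form of the Crisanti--Sommers entropy \cite{CS,Ko}. Finally, let
\begin{equation}\label{eq:P}
\cP_\alpha(u)=\inf_{K\ge1}\ \inf_{q:\,q_{K-1}\prec I}\big\{\alpha\cV_u(q)+\cS(q)\big\}.
\end{equation}

\paragraph{The formula for networks.}
Suppose that $y$ depends on $x$ through $z=U^\sT x\in\R^k$, where $U^\sT U=I$. A network with first layer $W\in\R^{d\times N}$ has order parameter $\xi=(c,M,Q)$, with $c=(c_\ell)_{\ell\le N}$, $M=U^\sT W$ and $Q=W^\sT W-M^\sT M$. Define
\begin{align*}
\hat y_\xi(z,g)&=\frac1N\sum_{\ell=1}^N\sigma\big((M^\sT z+Q^{1/2}g)_\ell,\,c_\ell\big),&
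u_\xi(g)&=-\frac{\beta_0N}{2\alpha}\big(y-\hat y_\xi(z,g)\big)^2,\\
I_v(\xi)&=\frac{|c|^2+|M|^2+\tr Q}{2v}-\frac12\log\det\frac Qv-\frac N2,&
\sR(\xi)&=\E\big(y-\hat y_\xi(z,g)\big)^2 .
\end{align*}
The function $u_\xi$ is random through $(z,y)$. In $\sR(\xi)$, the vector $g\sim\normal(0,I_N)$ is independent of $(z,y)$, and $\sR(\xi)$ is the test error of the network. Set
\begin{equation}\label{eq:FN}
\sF_N=\frac1{\beta_0N}\min_\xi\big\{I_v(\xi)-\cP_\alpha(u_\xi)\big\},\qquad \sF_\infty=\inf_{N\ge1}\sF_N .
\end{equation}
We prove that $F(\rho_*)\to\sF_\infty$. The training error converges to a derivative of this formula, and the test error to $\lim_N\sR(\xi_N)$, for any minimizers $\xi_N$.

\paragraph{Ideas of the proof.}
The main task is to compute the free energy of an orthonormal frame $\Theta\in\R^{d\times N}$ with Hamiltonian $\sum_iu_i(\Theta^\sT x_i)$. Following Mourrat \cite{Mou1,Mou2}, we add an external field indexed by a tree. The upper bound uses his method of examining the free energy at a point where it touches a test function. The lower bound is a cavity computation in the spirit of \cite{ASS,CM}. The two methods were combined for multi-species models in \cite{CIM}. Three observations allow us to carry out this plan here.

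First, the overlap of two replicas is nearly determined by their distance in the tree. Such synchronization is usually deduced from Panchenko's ultrametricity theorem \cite{Pan18,Mou1}. We obtain a quantitative version from the Ghirlanda--Guerra identities \cite{GG} for three replicas.

Second, the model in dimension $d$ is the model in dimension $d+1$ restricted to a random hyperplane. Removing a dimension therefore amounts to adding one example with the constraint $\Theta^\sT x=0$. The recursion \eqref{eq:V} for this example evaluates to $-\cS(q)$, so both terms of \eqref{eq:P} come from the same calculation.

Third, convexity of $F$ lets us send $N\to\infty$ uniformly in $d$. Together with a leave-one-out argument, it identifies the test error without any assumption that the optimizer in \eqref{eq:FN} is unique.

\section{Examples}

\subsection{One neuron}
For $N=K=1$, the expression in \eqref{eq:P} is
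\[
\alpha\,\E\log\E_{g'}e^{u(\sqrt q\,g+\sqrt{1-q}\,g')}+\frac q{2(1-q)}+\frac12\log(1-q),
\]
which is Gardner's replica symmetric formula. Larger $K$ gives the hierarchy of \cite{GR}. By Theorem \ref{thm:parisi}, each level is an upper bound on the limit of $d^{-1}$ times the log-partition function, and the infimum is exact.

\subsection{Learning a few relevant directions}
Let $x\sim\normal(0,I_d)$ and $y=\varphi(U^\sT x)+\tau\epsilon$, with $\epsilon$ standard normal, $\tau>0$ and $\varphi$ square integrable. This includes teacher networks whose width and activation differ from those of the student. Theorem \ref{thm:wide} gives the training and test errors of $\rho_*$ for every $\alpha$. The case $\varphi=0$ describes memorization of pure noise.

The relevant coordinates need not be Gaussian. For instance, the free energy and training error formulas cover the classification of centered anisotropic Gaussians from \cite{MMN}, when the two covariances differ on a subspace of fixed dimension.

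\subsection{Exceptional projections}
Let $h:\R^N\to\R$ be bounded and Lipschitz, and let the $x_i$ be standard Gaussian. Theorem \ref{thm:parisi} implies that, in probability,
\[
\max_{\Theta^\sT\Theta=I}\frac1n\sum_{i=1}^nh(\Theta^\sT x_i)\longrightarrow\lim_{b\to\infty}\frac{\cP_\alpha(bh)}{\alpha b}.
\]
Indeed, the average is $O(1)$-Lipschitz in $\Theta$ with high probability, and a ball of radius $1/b$ has measure at least $(Cb)^{-Nd}$. Hence the maximum and its soft version differ by $O(b^{-1}\log b)$. This is the projection pursuit problem of \cite{MZ}.

\section{General results}

All limits are taken as $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. Proofs are in the supplementary information. We write $d\Theta$ for the uniform probability measure on $\{\Theta\in\R^{d\times N}:\Theta^\sT\Theta=I\}$.

\begin{theorem}\label{thm:parisi}
Fix $N\ge1$. Let $u:\R^N\to\R$ be a random bounded Lipschitz function with $\E\|u\|_\infty<\infty$. Let $u_i$ be copies of $u$ and $x_i\sim\normal(0,I_d)$, all independent. Then, in probability,
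\[
\frac1d\log\int\exp\Big\{\sum_{i=1}^nu_i(\Theta^\sT x_i)\Big\}\,d\Theta\longrightarrow\cP_\alpha(u).
\]
\end{theorem}

For networks we use the following assumptions. The last one is needed only for the test error at infinite width.
\begin{itemize}
\item[{\sf A1.}] The activation $\sigma:\R\times\R^p\to\R$ is Lipschitz and $|\sigma|\le\sigma_\infty$. Further, $\beta=\beta_0d$, and $\beta_0,\lambda>0$ are fixed.
\item[{\sf A2.}] We have $x=Uz+x^\perp$, where $U\in\R^{d\times k}$ has orthonormal columns. The pair $(z,y)$ has a fixed law with finite second moments. The vector $x^\perp$ is independent of $(z,y)$ and is standard Gaussian on the orthogonal complement of the columns of $U$.
\item[{\sf A3.}] For almost every $z$, the support of the law of $y$ given $z$ contains $[-\sigma_\infty,\sigma_\infty]$.
\end{itemize}

\subsection{Finite width}
At width $N$, noisy SGD discretizes a Langevin diffusion with invariant measure and free energy
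\[
\mu_N(d\theta)=\frac1{Z_N}e^{-\beta N\hR(f_\theta)/2}\,\gamma^{\otimes N}(d\theta),\qquad F_N=-\frac1{\beta N}\log Z_N .
\]

\begin{theorem}\label{thm:finite}
Assume {\sf A1} and {\sf A2}, and fix $N$. Then $F_N\to\sF_N$ in probability. For every neighborhood $\mathcal O$ of the set of minimizers in \eqref{eq:FN}, we have $\mu_N(\xi\in\mathcal O)\to1$ in probability.
\end{theorem}

\subsection{Infinite width}
\begin{theorem}\label{thm:wide}
Assume {\sf A1} and {\sf A2}. The following limits hold in probability.
\begin{itemize}
\item[$(a)$] $F(\rho_*)\to\sF_\infty$. Moreover $0\le\sF_N-\sF_\infty\le\sigma_\infty^2/(2N)$ for all $N$.
\item[$(b)$] At fixed $v$, the function $\beta_0\mapsto\beta_0\sF_\infty$ is differentiable, and $\hR(f_*)\to2\,\partial_{\beta_0}(\beta_0\sF_\infty)$.
\item[$(c)$] Assume also {\sf A3}, and for each $N$ let $\xi_N$ be any minimizer in \eqref{eq:FN}. Then $\sR_\infty=\lim_N\sR(\xi_N)$ exists, and $R(f_*)\to\sR_\infty$. Further, for a new example $x$,
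\begin{equation}\label{eq:unif}
\lim_{N\to\infty}\limsup_{d\to\infty}\ \E\int\big(f_\theta(x)-f_*(x)\big)^2\mu_N(d\theta)=0 .
\end{equation}
\end{itemize}
\end{theorem}
By \eqref{eq:unif}, the width needed to reproduce the mean field predictions at equilibrium does not grow with $d$ or $n$.

\subsection{Zero temperature}
Let $E_N=\min_\theta\{\frac12\hR(f_\theta)+\frac\lambda{2N}\sum_\ell|\theta_\ell|^2\}$ and $E_\infty=\inf_\rho\{\frac12\hR(f_\rho)+\frac\lambda2\int|\theta|^2\rho(d\theta)\}$.

\begin{corollary}\label{cor:zero}
Assume {\sf A1} and {\sf A2}. For each $N\le\infty$, we have $E_N\to\lim_{\beta_0\to\infty}\sF_N$ in probability, where the last limit is taken at fixed $\lambda$.
\end{corollary}

\section{Discussion and future directions}

The mean field description replaces a non-convex problem by a convex one over measures in dimension $d+p$. For $n$ proportional to $d$, we have reduced this problem to a variational formula in which $d$ and $n$ appear only through $\alpha$.

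Our results concern equilibrium, and give no bound on the time SGD needs to reach it. The discussion in \cite{MMN} suggests that this time can be exponential in $d$. It would be interesting to relate it to the optimal path in \eqref{eq:P}, whose structure we have not determined. Unbounded activations and the infinite-width test error for discrete labels are also not covered.

\newpage
\section*{\hfil Supplementary information\hfil}
\numberwithin{equation}{section}

\section{Notations}
We write $|\cdot|$ and $\<\cdot,\cdot\>$ for the Euclidean or Frobenius norm and inner product. A bracket with one argument, $\<\cdot\>$, is a Gibbs average, and superscripts label independent samples (replicas) from the Gibbs measure. For a path $q$ we set
\begin{equation}\label{eq:tau}
\tau_j(q)=\frac1K\sum_{l=j}^{K-1}q_l=I-\zeta_jq_j-D_{j+1},\qquad 0\le j\le K-1,
\end{equation}
where the second equality is summation by parts. In Section \ref{sec:parisi}, constants $C$ depend only on $N$, $\alpha$ and $u$. In particular, they do not depend on $K$ or $d$.

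We use Chebyshev's association inequality in the following form: reweighting a probability measure by a non-increasing function of a real variable $T$ cannot increase the mean of a non-decreasing function of $T$.

\section{Proof of Theorem \ref{thm:parisi}}\label{sec:parisi}

Replacing $u$ by $u'$ changes each side of the theorem by at most $(\alpha+o(1))\E\|u-u'\|_\infty$ in $L^1$. By truncation and mollification we can therefore assume that $u$, $\nabla u$ and $\nabla^2u$ are continuous and bounded by a deterministic constant. By bounded differences, the log-partition function then has variance $O(d)$, so it suffices to study its mean. Replacing $n$ by a Poisson variable of mean $\alpha d$ changes this mean by $o(d)$.

\subsection{The model with a hierarchical field}

Fix $K\ge2$. Consider the rooted tree with leaves $a\in\mathbb N^{K-1}$, and let $a\wedge a'\in\{0,\dots,K-1\}$ be the depth of the last common ancestor of two leaves. Let $(\pi_a)$ be the Ruelle probability cascade with parameters $\zeta_1<\dots<\zeta_{K-1}$.

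Attach independent marks to the vertices, identically distributed at each depth, and let $\omega(a)=(\omega_0,\dots,\omega_{K-1})$ list the marks from the root to $a$. Given a function $Y_{K-1}(\omega)$ with $\E[e^{Y_{K-1}}|\omega_0]<\infty$, set
\[
Y_{j-1}=\zeta_j^{-1}\log\E_{\omega_j}e^{\zeta_jY_j},\qquad Z=\sum_a\pi_ae^{Y_{K-1}(\omega(a))}.
\]
We use the following standard facts; see \cite{BS} and \cite[Chapters 2 and 4]{Pan}.
\begin{itemize}
\item[{\sf C1.}] $\E[\log Z-Y_0\,|\,\omega_0]=0$, and $\E|\log Z-Y_0|$ is bounded by a constant depending only on $K$.
\item[{\sf C2.}] Up to a relabeling of the tree, the weights $\pi_ae^{Y_{K-1}(\omega(a))}/Z$ form a cascade with the same parameters, independent of the marks. After relabeling, the marks at depth $j$ are conditionally independent given the earlier ones, with densities $e^{\zeta_j(Y_j-Y_{j-1})}$ with respect to their original law.
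\item[{\sf C3.}] Sample three leaves from the cascade and write $J_{12}=a^1\wedge a^2$, and so on. Then $\P(J_{12}=j)=1/K$, and $\P(J_{12}=i,J_{13}=j)=1/(2K^2)$ for $i\ne j$. Further,
\[
\P(J_{12}=J_{13}=j)=\frac{K+1}{2K^2},\qquad \P(J_{12}=J_{13}=J_{23}=j)=\frac{j+2}{2K^2}.
\]
\end{itemize}

Attach to each vertex a standard Gaussian $d\times N$ matrix, and let $G_j(a)$ be the one at the ancestor of $a$ of depth $j$. For a tuple $b=(b_0,\dots,b_{K-1})$ of positive semidefinite $N\times N$ matrices, let $h(a)=\sum_jG_j(a)b_j^{1/2}$. With $\nu$ a Poisson variable of mean $t\le\alpha d$, define
\[
Z=\sum_a\pi_a\int e^{H(\Theta,a)}d\Theta,\qquad H(\Theta,a)=\sum_{i\le\nu}u_i(\Theta^\sT x_i)+\<h(a),\Theta\>,\qquad \Phi_d(t,b)=\E\log Z .
\]
The examples are regarded as part of the root mark. We must show that $\Phi_d(\alpha d,0)/d\to\cP_\alpha(u)$.

Let $R_{12}=(\Theta^1)^\sT\Theta^2$. By {\sf C2}, replicas under $\E\<\cdot\>$ can be generated as follows. First draw the shape of the subtree spanned by their leaves, whose law satisfies {\sf C3}. Then draw the marks from the root down, independently after each branching. Finally draw each $\Theta$ given its marks.

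For one replica, let $m_j$ be the conditional mean of $\Theta$ given $\omega_0,\dots,\omega_j$. This is a martingale, so
\[
q_j=\E[m_j^\sT m_j]=\E[R_{12}\,|\,J_{12}=j]
\]
defines a path. We call it the \emph{overlap path} of the system, and set $\eps^2=\E\<|R_{12}-q_{J_{12}}|^2\>$. Gaussian integration by parts and differentiation of the Poisson law give
\begin{equation}\label{eq:deriv}
\nabla_{b_j}\Phi_d=\tfrac12\big(I-\tau_j(q)\big),\qquad \partial_t\Phi_d=\E\log\big\<e^{u(\Theta^\sT x)}\big\>,
\end{equation}
where $(u,x)$ is a new example. In particular $0\preceq\nabla_{b_j}\Phi_d\preceq I/2$.

\subsection{The overlap is determined by the tree}

Write $\phi(t,B)=\Phi_d(t,dB)/d$ and $s=d^{-1/4}$. For $j<K$ and $\ell,\ell'\le N$, let $E$ be the tuple whose $j$-th entry is $e_\ell e_{\ell'}^\sT+e_{\ell'}e_\ell^\sT$ and whose other entries vanish. Define
\[
\Delta_E=\frac{\phi(t,B+sE)+\phi(t,B-sE)-2\phi(t,B)}s,\qquad \Delta=\sum_E|\Delta_E| .
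\]

\begin{lemma}\label{lem:overlap}
Let $B$ range over a compact set of tuples of positive definite matrices. There is a constant $C'$, which may depend on $K$ and on this set, such that for large $d$,
\[
\Delta_E\ge-C's,\qquad \eps^2\le\frac{2N^2}K+C'(\Delta+s).
\]
\end{lemma}

\begin{proof}
Fix $\ell,\ell'$. We write $\approx$ for equality up to $C'(\Delta+s)$.

\noindent{\bf Step 1. Concentration of the field energy.}
Fix $j$ and let $X(\Theta,a)=(\Theta^\sT G_j(a)b_j^{-1/2})_{\ell\ell'}$. Let $Z_\pm$ be the partition function with $\pm sdX$ added to $H$. This replaces $b_j^{1/2}$ by $L=b_j^{1/2}\pm sd\,b_j^{-1/2}e_{\ell'}e_\ell^\sT$, and hence $b_j$ by $L^\sT L$. In normalized terms, $B$ becomes $B\pm sE+O(s^2)$.

Set $\delta_\pm=(\log Z_\pm-\log Z)/(sd)$. Since $\phi$ is Lipschitz in $B$, we have $\E(\delta_++\delta_-)=\Delta_E+O(s)$. Cauchy--Schwarz gives $\delta_++\delta_-\ge0$, which proves the first claim.

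Since $\<e^{sd(\pm X-\delta_\pm)}\>=1$, we have $\<(\pm X-\delta_\pm)_+\>\le1/(sd)$. Therefore
\[
\<|X-\delta_+|\>\le\delta_++\delta_-+2/(sd).
\]
The function $Y_0$ changes by at most $C$ when an example is added, and it is $C'\sqrt d$-Lipschitz in $G_0$. Its variance is thus at most $C'd$. By {\sf C1}, $\E|\log Z-\E\log Z|\le C'\sqrt d$, and likewise for $Z_\pm$. Hence $\E|\delta_+-\E\delta_+|\le C's$, and $\E\<|X-\E\delta_+|\>\approx0$.

\noindent{\bf Step 2. Identities for three replicas.}
Let $r_{12}=(R_{12})_{\ell\ell'}$ and $T_{12}=r_{12}{\bf 1}\{J_{12}\ge j\}$. This is the covariance of $X(\Theta^1,a^1)$ and $\<h(a^2),\Theta^2\>$, and $T_{11}$ is constant. For a bounded function $f$ of two replicas, integration by parts gives
\[
\E\<fX(\Theta^1,a^1)\>=\E\<f\,(T_{11}+T_{12}-2T_{13})\>.
\]
If $\E\<f\>=0$, Step 1 yields $2\E\<fT_{13}\>\approx\E\<fT_{12}\>$. By subtracting the relations for $j$ and $j+1$, we can replace the events $\{J\ge j\}$ by $\{J=j\}$.

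Take $f=O^i_{12}$, where $O^i_{12}=(r_{12}-(q_i)_{\ell\ell'}){\bf 1}\{J_{12}=i\}$. This has mean zero given the shape of the subtree, so we can center the other factor too. Writing $v_j={\rm Var}(r_{12}|J_{12}=j)$, we obtain
\begin{equation}\label{eq:GG}
2\,\E\<O^i_{12}O^j_{13}\>\approx{\bf 1}\{i=j\}\,v_j/K .
\end{equation}

\noindent{\bf Step 3. Bounding the variances.}
Given $J_{12}=j$, the frame $\Theta=\Theta^1$ and its marks, the mean of $r_{12}$ is $\bar r_j=(\Theta^\sT m_j)_{\ell\ell'}$. Thus $v_j=v_j'+{\rm Var}(\bar r_j)$, where $v'_j$ is the expected conditional variance. By {\sf C3} and \eqref{eq:GG},
\[
\E\big\<(r_{12}-r_{13})^2{\bf 1}\{J_{12}=J_{13}=j\}\big\>\approx\frac{K+1}{K^2}v_j-\frac{v_j}K=\frac{v_j}{K^2}.
\]
On the event $J_{12}=J_{13}=J_{23}=j$, replicas 2 and 3 are conditionally i.i.d.\ given replica 1 and its marks. This event has probability at least $1/K^2$, so the left side is at least $2v_j'/K^2$. Up to errors $C'(\Delta+s)$, we conclude that $v_j'\le v_j/2$, and hence $v_j\le2{\rm Var}(\bar r_j)$.

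Next, \eqref{eq:GG} for the pair $(j,j+1)$ says that ${\rm Cov}(\bar r_j,\bar r_{j+1})\approx0$. For $j\le K-2$ we get
\[
{\rm Var}(\bar r_j)+{\rm Var}(\bar r_{j+1})\approx{\rm Var}(\bar r_{j+1}-\bar r_j)\le\E|(m_{j+1}-m_j)e_{\ell'}|^2=(q_{j+1}-q_j)_{\ell'\ell'}.
\]
The right sides sum to at most one. Therefore $\sum_jv_j\le2+C'(\Delta+s)$. Dividing by $K$ and summing over $\ell,\ell'$ completes the proof.
\end{proof}

\subsection{Adding examples}

By {\sf C1}, $\cV_u(q)=\E\log\sum_a\pi_a\E_{g_K}e^{u(g(a)+g_K)}$, where $g(a)$ is the sum of independent marks $g_j\sim\normal(0,A_j)$, $j<K$, along the branch to $a$.

\begin{lemma}\label{lem:V}
For two paths $q,q'$, we have $|\cV_u(q)-\cV_u(q')|\le C\max_j|q_j-q_j'|$. If $\eta\ge0$ and $\tau_j(q)\succeq\tau_j(q')-\eta I$ for all $j$, then $\cV_u(q)\le\cV_u(q')+C\eta$.
\end{lemma}
\begin{proof}
Differentiate along the segment from $q'$ to $q$ and integrate by parts. The argument $\bar g=g(a)+g_K$ has total covariance $I$ throughout, so the terms involving one replica cancel. The derivative is
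\[
-\frac1{2K}\sum_j\<p_j,q_j-q'_j\>=-\frac12\sum_j\<p_j-p_{j-1},\tau_j(q)-\tau_j(q')\>,
\]
where $p_{-1}=0$ and $p_j=\E[\nabla u(\bar g^1)\nabla u(\bar g^2)^\sT|J_{12}=j]$. By {\sf C2}, the $p_j$ are the second moment matrices of a bounded martingale. Thus $p_j-p_{j-1}\succeq0$ and $\tr\,p_j\le C$. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:cavity}
Let $\psi$ be a random $C^2$ function with bounded Hessian and $|\psi|,|\nabla\psi|\le L$. Let $(\psi_i,x_i')_{i\le m}$ be new independent examples with potentials distributed as $\psi$. If $q$ is the overlap path, then
\[
\Big|\E\log\Big\<\exp\sum_{i\le m}\psi_i(\Theta^\sT x'_i)\Big\>-m\cV_\psi(q)\Big|\le mL^2e^{4mL}\eps .
\]
\end{lemma}
\begin{proof}
For $r\in[0,1]$, replace $\Theta^\sT x_i'$ by $\bar g_i=\sqrt r\,\Theta^\sT x'_i+\sqrt{1-r}\,(g^{(i)}(a)+g^{(i)}_K)$. The new marks are independent for each $i$, and $g_K^{(i)}$ is integrated inside the bracket. At $r=0$ the expected logarithm is $m\cV_\psi(q)$ by {\sf C1}, because the recursion is additive over independent sets of marks.

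The terms involving one replica again cancel, so the derivative in $r$ is
\[
-\frac12\sum_{i\le m}\E\big\<\nabla\psi_i(\bar g_i^1)^\sT(R_{12}-q_{J_{12}})\nabla\psi_i(\bar g_i^2)\big\>_r .
\]
The tilted measure $\<\cdot\>_r$ has density at most $e^{2mL}$ per replica with respect to $\<\cdot\>$. This gives the bound.
\end{proof}

\subsection{Upper bound}

Fix a path $q^*$ with $q^*_{K-1}\prec I$, and write $\tau_j^*=\tau_j(q^*)$. In this subsection $A_j$ and $D_j$ refer to $q^*$. We first treat the model without examples.

\begin{lemma}\label{lem:init}
There is a constant $C'$, depending on $q^*$, such that for all large $d$ and all $B$,
\[
\phi(0,B)-\frac12\sum_j\<B_j,I-\tau_j^*\>\le\cS(q^*)+\frac{C'(1+|B|)}{\sqrt d}.
\]
\end{lemma}
\begin{proof}
For $\Lambda\succ0$, let $\Gamma\in\R^{d\times N}$ have i.i.d.\ rows $\normal(0,\Lambda^{-1}/d)$. In the polar decomposition $\Gamma=\Theta P$, the frame $\Theta$ is uniform and independent of $P$. The function $\mathcal J(P)=\int e^{\<h,\Theta P\>}d\Theta$ is convex, and $\mathcal J(OP)=\mathcal J(P)$ for orthogonal $O$. If $P\succeq I$, then $P^{-1}$ is a convex combination of orthogonal matrices, so $\mathcal J(I)\le\mathcal J(P)$. Hence
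\[
\mathcal J(I)\,\P(P\succeq I)\le\E e^{\<h,\Gamma\>}=\exp\{\tr(h\Lambda^{-1}h^\sT)/(2d)\}.
\]
For $\Lambda=I$, the event $I\preceq P^2\preceq(1+d^{-1/2})I$ has probability bounded below, by the central limit theorem. A change of measure on this event gives
\begin{equation}\label{eq:sph}
\log\int e^{\<h,\Theta\>}d\Theta\le\frac d2(\tr\Lambda-N-\log\det\Lambda)+\frac{\tr(h\Lambda^{-1}h^\sT)}{2d}+\sqrt d\,\tr\Lambda+C.
\end{equation}

Choose $\Lambda_0=\Lambda_1=D_1^{-1}$, $\Lambda_{j+1}=\Lambda_j+\zeta_jB_j$ and $\Lambda=\Lambda_K$. For $g\sim\normal(0,B_j)$ and $j\ge1$,
\[
\frac1{\zeta_j}\log\E\exp\Big\{\frac{\zeta_j}2(z+g)^\sT\Lambda_{j+1}^{-1}(z+g)\Big\}=\frac12z^\sT\Lambda_j^{-1}z+\frac1{2\zeta_j}\log\frac{\det\Lambda_{j+1}}{\det\Lambda_j}.
\]
Apply the recursion of {\sf C1} to \eqref{eq:sph}, row by row, and subtract \eqref{eq:S}. Set $\lambda_j=\log\det(\Lambda_jD_j)$, so that $\lambda_1=0$. Up to the error in the statement,
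\[
2\phi(0,B)-2\cS(q^*)\le\tr\Lambda_K-N+\tr(B_0D_1-\Lambda_0A_0)+\sum_{j=1}^{K-1}\frac{\lambda_{j+1}-\lambda_j}{\zeta_j}-\lambda_K .
\]
For $j\ge2$, the coefficient of $\lambda_j$ is $1/\zeta_{j-1}-1/\zeta_j>0$. We can therefore replace each $\lambda_j$ by its upper bound $\tr(\Lambda_jD_j)-N$, which also vanishes for $j=1$. Since $\Lambda_{j+1}D_{j+1}-\Lambda_jD_j=\zeta_j(B_jD_{j+1}-\Lambda_jA_j)$ and $\sum_jA_j=I$, the right side becomes
\[
\sum_{j=0}^K\tr\big((\Lambda_K-\Lambda_j)A_j\big)+\sum_{j=0}^{K-1}\tr(B_jD_{j+1})=\sum_{j=0}^{K-1}\<B_j,\zeta_jq^*_j+D_{j+1}\>.
\]
By \eqref{eq:tau}, this equals $\sum_j\<B_j,I-\tau_j^*\>$.
\end{proof}

For $0<\eta<1/2$, define on positive definite tuples
\[
\Psi(t,B)=\phi(t,B)-\frac12\sum_j\<B_j,I-\tau_j^*\>+\eta\sum_j(\log\det B_j-\tr B_j),\qquad \Psi_*(t)=\max_B\Psi(t,B).
\]
We have $|\phi(t,B)-\phi(0,B)|\le C$. By Lemma \ref{lem:init}, for large $d$ the maximum is attained in a compact set of positive definite tuples that does not depend on $t$ or $d$. The same lemma gives $\Psi_*(0)\le\cS(q^*)+o(1)$.

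Let $B$ be a maximizer at time $t$, and $q$ its overlap path. By \eqref{eq:deriv}, the first order condition reads
\[
\tau_j(q)=\tau_j^*+2\eta(B_j^{-1}-I)\succeq\tau_j^*-2\eta I .
\]
Since $\Psi-\phi$ is a fixed smooth function, maximality also gives $\Delta_E\le C's$. By Lemma \ref{lem:overlap}, $\Delta=O(s)$ and $\eps\le CK^{-1/2}+o(1)$.

The function $\Psi_*$ is Lipschitz. Wherever it is differentiable, its derivative equals $\partial_t\phi(t,B)$. Hence \eqref{eq:deriv} and Lemmas \ref{lem:cavity} and \ref{lem:V} give, uniformly in $t$,
\[
d\,\Psi_*'(t)\le\cV_u(q^*)+C\eta+CK^{-1/2}+o(1).
\]
On the other hand, the choice $B_j=\eta I$ shows that $\Psi_*(\alpha d)\ge\phi(\alpha d,0)-CK\eta\log(1/\eta)$. We integrate over $t\in[0,\alpha d]$, and let $d\to\infty$ and then $\eta\to0$:
\[
\limsup_{d\to\infty}\Phi_d(\alpha d,0)/d\le\alpha\cV_u(q^*)+\cS(q^*)+CK^{-1/2}.
\]
Repeating each entry of a path $L$ times replaces $K$ by $KL$ and leaves $\cV_u$ and $\cS$ unchanged. We can thus drop the last term, and the upper bound follows.

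\subsection{Lower bound}

\begin{lemma}\label{lem:dim}
Let $0<\kappa<1$, $t\le\alpha d$ and $\sum_j\tr\,b_j\le d$. Let $q$ and $\eps$ refer to the system with parameters $(t,b)$ in dimension $d+1$. Then, uniformly in $t$ and $b$,
\[
\Phi_{d+1}(t,b)-\Phi_d(t,b)\ge\cS\big((1-\kappa)q\big)-C\kappa-C_\kappa\eps-o(1),
\]
where $C_\kappa$ does not depend on $K$.
\end{lemma}
\begin{proof}
Let $\psi(z)=-(1-\kappa)|z|^2/(2\kappa)-(N/2)\log\kappa$. For a new $x\sim\normal(0,I_{d+1})$, we estimate $\Xi=\E\log\<e^{\psi(\Theta^\sT x)}\>$ from both sides.

\noindent{\bf Step 1. The value of $\cV_\psi$.}
Let $A_j,D_j$ refer to the path $(1-\kappa)q$, and put $z'=\sqrt{1-\kappa}\,z$. Then $e^{\psi(z)}$ is $(2\pi)^{N/2}$ times the density of $\normal(0,\kappa I)$ at $z'$. The first step of \eqref{eq:V} is a convolution, and gives $-\frac12z'^\sT D_K^{-1}z'-\frac12\log\det D_K$. For $g\sim\normal(0,A_j)$ and $1\le j<K$,
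\[
\frac1{\zeta_j}\log\E\exp\Big\{-\frac{\zeta_j}2(z'+g)^\sT D_{j+1}^{-1}(z'+g)\Big\}=-\frac12z'^\sT D_j^{-1}z'-\frac1{2\zeta_j}\log\frac{\det D_j}{\det D_{j+1}}.
\]
Therefore $\cV_\psi(q)=-\cS((1-\kappa)q)$, for every path $q$. Jensen's inequality gives $\cV_\psi\le0$. In particular $\cS\ge0$, and $\cP_\alpha(u)$ is finite.

\noindent{\bf Step 2. Upper bound on $\Xi$.}
For $\iota>0$, let $\psi_\iota=\log(e^\psi+\iota)$. This function is bounded, has bounded derivatives and decreases in $|z|$, while $\psi_\iota-\psi$ increases in $|z|$. By Jensen's inequality, $\cV_{\psi_\iota}(q)-\cV_\psi(q)$ is at most the mean of $\psi_\iota-\psi$ under the cascade reweighted by $e^{\psi_\iota}$. By the association inequality, this is at most $\E(\psi_\iota-\psi)(g)$ with $g\sim\normal(0,I_N)$.

Choose $\iota$, depending only on $\kappa$ and $N$, so that the last mean is at most $\kappa$. Lemma \ref{lem:cavity}, applied to $\psi_\iota\ge\psi$, yields
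\begin{equation}\label{eq:Xi}
\Xi\le-\cS((1-\kappa)q)+\kappa+C_\kappa\eps .
\end{equation}

\noindent{\bf Step 3. Lower bound on $\Xi$.}
Condition on $x$, and let $e=x/|x|$. A uniform frame decomposes as
\[
\Theta=\Theta'(I-\chi\chi^\sT)^{1/2}+e\chi^\sT,\qquad \chi=\Theta^\sT e,
\]
where $\Theta'$ is a uniform frame in $e^\perp$, independent of $\chi$. Let $\widetilde\E$ denote expectation over $\chi$ under its law reweighted by $e^{\psi(|x|\chi)}$. Let $c_x$ be the normalizing constant, and $\delta_x=\widetilde\E|\chi|^2$.

As $d\to\infty$, we have $\sqrt d\,\chi\Rightarrow\normal(0,I_N)$ and $|x|^2/d\to1$. Hence $c_x\to1$ and $d\,\delta_x\to N\kappa$ in probability. Also $d\,\delta_x\le N$ by association, and $|\log c_x|\le C_\kappa(1+|x|^2/d)$ by Jensen's inequality. Both limits therefore hold in $L^1$, for $d\,\delta_x$ and for $\log c_x$.

By rotation invariance, $\widetilde\E\chi=0$ and $\widetilde\E\Theta=(1-\delta')\Theta'$ for some $0\le\delta'\le\delta_x$. Further,
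\[
\widetilde\E|(\Theta-\Theta')^\sT x_i|^2\le2\delta_x\big(|\Theta'^\sT x_i|^2+\<e,x_i\>^2\big).
\]
Let ${\bf X}$ be the matrix with rows $x_i$, $i\le\nu$. Expanding each $u_i$ to second order gives
\[
\widetilde\E H(\Theta,a)\ge\sum_{i\le\nu}u_i(\Theta'^\sT x_i)+(1-\delta')\<h(a),\Theta'\>-C\delta_x\big(\nu+\|{\bf X}\|_{\rm op}^2\big).
\]
Given $x$, the first two terms have the law of the Hamiltonian in dimension $d$ with field parameter $(1-\delta')^2b$. We also have $\E(\nu+\|{\bf X}\|^2_{\rm op})\le Cd$. Using $\widetilde\E e^H\ge e^{\widetilde\E H}$ and then \eqref{eq:deriv}, we get
\begin{align*}
\Phi_{d+1}(t,b)+\Xi&\ge\E_x\big[\log c_x+\Phi_d(t,(1-\delta')^2b)-Cd\,\delta_x\big]\\
&\ge\Phi_d(t,b)-C\kappa-o(1).
\end{align*}
Together with \eqref{eq:Xi}, this proves the lemma.
\end{proof}

Fix $\delta,\kappa\in(0,1)$ and $K$. Choose a compact box of positive definite tuples, with sides parallel to the directions $E$, on which $\sum_j\tr B_j\le\delta$. Draw $B$ uniformly from the box and set $b=dB$.

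For $\delta d\le m<d$, consider the system in dimension $m+1$ with parameters $(\alpha m,b)$. Its normalized field $b/(m+1)$ is uniform on a box of size of order one, inside a fixed compact set of positive definite tuples. The second difference of a Lipschitz function at scale $s$ integrates to $O(s^2)$ over an interval, so $\E_B\Delta_E=O(s)$. Since $\Delta_E\ge-C's$, also $\E_B\Delta=O(s)$. By Lemma \ref{lem:overlap}, uniformly in $m$,
\[
\E_B\,\eps\le CK^{-1/2}+o(1).
\]

Let $q$ be the overlap path of this system. Averaging Lemma \ref{lem:cavity} over a Poisson number of new examples, of mean $\alpha$, gives
\[
\Phi_{m+1}(\alpha(m+1),b)-\Phi_{m+1}(\alpha m,b)\ge\alpha\cV_u(q)-C\eps .
\]
By Lemma \ref{lem:V}, we can replace $q$ by $(1-\kappa)q$ here at a cost $C\kappa$. Adding the bound of Lemma \ref{lem:dim} and using the definition \eqref{eq:P}, we obtain
\[
\E_B\big[\Phi_{m+1}(\alpha(m+1),b)-\Phi_m(\alpha m,b)\big]\ge\cP_\alpha(u)-C\kappa-C_\kappa K^{-1/2}-o(1).
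\]
Now sum over $m$. By \eqref{eq:deriv}, the initial term of the telescoping sum is at least $-C\delta d$, and $\Phi_d(\alpha d,b)\le\Phi_d(\alpha d,0)+\delta d$. Letting $d\to\infty$, then $K\to\infty$, and finally $\kappa,\delta\to0$ gives $\liminf\Phi_d(\alpha d,0)/d\ge\cP_\alpha(u)$. This completes the proof of Theorem \ref{thm:parisi}.\qed

\section{General results: Networks}

\subsection{Proof of Theorem \ref{thm:finite}: Finite width}

For later use, let $\mu_N^s$ and $F_N(s)$ be the Gibbs measure and free energy with $\hR/2$ replaced by $\hR/2+sR$. We prove that, for every fixed $s\in\R$, in probability,
\begin{equation}\label{eq:FNs}
F_N(s)\to\sF_N(s)=\min_\xi\Big\{\frac{I_v(\xi)-\cP_\alpha(u_\xi)}{\beta_0N}+s\sR(\xi)\Big\}.
\end{equation}

Under $\gamma^{\otimes N}$ we have $W=UM+\Theta Q^{1/2}$, where $\Theta$ is a uniform frame orthogonal to $U$ and is independent of $\xi$. The entries of $c$ and $M$ are $\normal(0,v/d)$, and $Q$ is an independent Wishart matrix. By their explicit densities, $\xi$ satisfies a large deviation principle with speed $d$ and good rate function $I_v$. Further, $R(f_\theta)=\sR(\xi)$ is bounded and continuous.

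Let $\varphi_d(\xi)=d^{-1}\log\int e^{-\beta N\hR(f_\theta)/2}d\Theta$. The exponent equals $(\alpha d/n)\sum_iu_{\xi,i}(\Theta^\sT x_i^\perp)$, where $u_{\xi,i}$ is built from $(z_i,y_i)$ and is independent of $x_i^\perp$. Theorem \ref{thm:parisi}, in dimension $d-k$, gives $\varphi_d(\xi)\to\cP_\alpha(u_\xi)$ for each $\xi$.

With high probability, $\sum_i(y_i^2+|z_i|^2+|\Theta^\sT x_i^\perp|^2)\le Cd$ for all $\Theta$. On this event $\varphi_d$ is bounded and Lipschitz in $(c,M,Q^{1/2})$, with constants independent of $d$. The convergence is therefore uniform on compact sets, and the limit is bounded and continuous. Varadhan's lemma gives \eqref{eq:FNs}. Its upper bound, applied to the complement of an open neighborhood of the minimizers, gives the second claim of the theorem.\qed

\subsection{Proof of Theorem \ref{thm:wide}: Free energy and training error}

Write $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$. Expanding the square loss around $f_*$ and using \eqref{eq:Boltz}, the linear terms cancel and we get
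\begin{equation}\label{eq:id1}
F(\rho)=F(\rho_*)+\tfrac12\|f_\rho-f_*\|_n^2+\beta^{-1}\KL(\rho\|\rho_*).
\end{equation}
As in \cite{Nit}, the same computation shows that, for every law $\mu$ of $N$ neurons,
\begin{equation}\label{eq:idN}
\frac12\E_\mu\hR(f_\theta)+\frac{\KL(\mu\|\gamma^{\otimes N})}{\beta N}
=F(\rho_*)+\frac12\E_\mu\|f_\theta-f_*\|_n^2+\frac{\KL(\mu\|\rho_*^{\otimes N})}{\beta N}.
\end{equation}
The minimum of the left side is $F_N$. For $\mu=\rho_*^{\otimes N}$, we have $\E_\mu\|f_\theta-f_*\|_n^2\le\sigma_\infty^2/N$. Thus $0\le F_N-F(\rho_*)\le\sigma_\infty^2/(2N)$, and part $(a)$ follows from Theorem \ref{thm:finite}.

For part $(b)$, fix $v$. The function $\beta_0F(\rho_*)=\min_\rho\{\beta_0\hR(f_\rho)/2+\KL(\rho\|\gamma)/d\}$ is concave in $\beta_0$, and has $\hR(f_*)/2$ as a supergradient. Let $f,f'$ be the optimal predictors at $\beta_0,\beta_0'$. Applying \eqref{eq:id1} at each of the two temperatures and adding, we get
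\[
(\beta_0+\beta_0')\|f-f'\|_n^2\le(\beta_0'-\beta_0)\big(\hR(f)-\hR(f')\big).
\]
With high probability $\sum_iy_i^2\le Cn$, and then $|\hR(f)-\hR(f')|\le C\|f-f'\|_n$. Hence $\hR(f_*)$ is locally Lipschitz in $\beta_0$, uniformly in $d$. A pointwise limit of functions with uniformly Lipschitz derivatives is differentiable, and the derivatives converge. This proves $(b)$.\qed

\subsection{Proof of Theorem \ref{thm:wide}: Test error}

Add an independent example $(x,y)$ to the training set, keeping the weight $1/n$ on each example. A superscript $+$ refers to this enlarged problem. The identities \eqref{eq:id1} and \eqref{eq:idN} hold for it as well.

\noindent{\bf Step 1. A new residual shrinks by a bounded factor.}
Let $r^+=y-f_*^+(x)$ and $\delta=f_*^+(x)-f_*(x)$. Add \eqref{eq:id1} for $F$ at $\rho_*^+$ and for $F^+$ at $\rho_*$. By Pinsker's inequality,
\[
\frac{r^+\delta}n\ge\frac{\KL(\rho_*^+\|\rho_*)+\KL(\rho_*\|\rho_*^+)}\beta\ge\frac{\delta^2}{\beta\sigma_\infty^2}.
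\]
Since $\beta/n$ is bounded, there is a constant $L\ge1$ such that
\begin{equation}\label{eq:loo}
|y-f_*(x)|\le L\,|y-f_*^+(x)|.
\end{equation}

\noindent{\bf Step 2. Agreement on training examples.}
Let $\<\cdot\>$ be the average under $\mu_N^s$. This measure minimizes the left side of \eqref{eq:idN} plus $s\E_\mu R$, and $R$ is bounded on networks. Comparison with $\rho_*^{\otimes N}$ gives $\<\|f_\theta-f_*\|_n^2\>\le C(1/N+|s|)$. Applying this to the enlarged problem, and using exchangeability of its examples, we get
\begin{equation}\label{eq:train}
\E\big\<(f_\theta(x)-f_*^+(x))^2\big\>^+\le C(1/N+|s|).
\end{equation}
In this subsection, $C$ does not depend on $N$, $s$ or $d$.

\noindent{\bf Step 3. Agreement on new examples.}
Fix $\eta>0$ and consider the events $\mathcal A=\{|y-f_\theta(x)|\le\eta\}$ and $\mathcal B=\{|y-f_*(x)|\ge2L\eta\}$. The measure $\<\cdot\>^+$ is obtained from $\<\cdot\>$ by a weight that decreases in $|y-f_\theta(x)|$. By association, $\<{\bf 1}_{\mathcal A}\>\le\<{\bf 1}_{\mathcal A}\>^+$.

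The event $\mathcal B$ does not depend on $\theta$. On $\mathcal A\cap\mathcal B$, the bound \eqref{eq:loo} gives $|f_\theta(x)-f_*^+(x)|\ge\eta$. Therefore, by \eqref{eq:train},
\[
\E\big\<{\bf 1}_{\mathcal A}\,{\bf 1}\{|f_\theta(x)-f_*(x)|\ge3L\eta\}\big\>\le\E\<{\bf 1}_{\mathcal A\cap\mathcal B}\>\le\frac{C(1/N+|s|)}{\eta^2}.
\]
Under $\E\<\cdot\>$, the law of $y$ given $x$, $\theta$ and the original training set depends only on $z$. By {\sf A3} and compactness,
\[
p_\eta(z)=\inf_{|t|\le\sigma_\infty}\P(|y-t|\le\eta\,|\,z)>0\quad\text{almost surely}.
\]
Integrating over $y$, we obtain for every $p_0>0$
\[
\E\big\<{\bf 1}\{|f_\theta(x)-f_*(x)|\ge3L\eta\}\big\>\le\P\big(p_\eta(z)<p_0\big)+\frac{C(1/N+|s|)}{p_0\eta^2}.
\]
Choose $\eta$ small, then $p_0$ small, then $N$ large. Since predictions are bounded, there are numbers $o_N\to0$ such that, for all large $d$ and all $|s|\le1/N$,
\begin{equation}\label{eq:test}
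\E\big\<(f_\theta(x)-f_*(x))^2\big\>+\E\big\<|R(f_\theta)-R(f_*)|\big\>\le o_N .
\end{equation}
The case $s=0$ proves \eqref{eq:unif}.

\noindent{\bf Step 4. Identifying the limit.}
Since $F_N'(s)=\<R(f_\theta)\>$, the bound \eqref{eq:test} implies
\[
\E\Big|\frac{F_N(s)-F_N(0)}s-R(f_*)\Big|\le o_N\qquad\text{for }s=\pm1/N.
\]
These difference quotients are bounded, so by \eqref{eq:FNs} they converge in $L^1$. For any minimizer $\xi_N$ we have $\sF_N(s)\le\sF_N+s\sR(\xi_N)$ for both signs of $s$. Hence $\sR(\xi_N)$ lies between the two limiting quotients, and
\[
\limsup_{d\to\infty}\E|R(f_*)-\sR(\xi_N)|\le2o_N .
\]
It follows that $\sR(\xi_N)$ is a Cauchy sequence and that $R(f_*)$ converges to its limit. This proves $(c)$.\qed

\subsection{Proof of Corollary \ref{cor:zero}: Zero temperature}

Fix $\lambda$ and let $v=1/(\lambda\beta_0)\le1$. Set $F_\infty=F(\rho_*)$. By Theorems \ref{thm:finite} and \ref{thm:wide}, it suffices to show that $|F_N-E_N|\le C\sqrt v$ with high probability, where $C$ does not depend on $v$. We treat finite $N$; the argument for $N=\infty$ is the same, with $\rho$ in place of $\mu$.

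For the upper bound, evaluate the left side of \eqref{eq:idN} at the translate of $\gamma^{\otimes N}$ by a minimizer $\theta^0$ for $E_N$. The entropy term equals $\lambda|\theta^0|^2/(2N)$. Since $\sigma$ is Lipschitz, the risk changes by at most $C\sqrt v$. (For $N=\infty$, convolve a near-minimizer with $\gamma$ and use convexity of $\KL$.)

For the lower bound, let $\varrho^2=\E_{\mu_N}|\theta|^2/N$. Talagrand's inequality \cite{T2} states that $\KL(\mu\|\gamma^{\otimes N})\ge(\lambda\beta/2)W_2(\mu,\gamma^{\otimes N})^2$. Hence
\[
\frac{\KL(\mu_N\|\gamma^{\otimes N})}{\beta N}\ge\frac\lambda2\Big(\varrho-\sqrt{v(1+p/d)}\Big)_+^2 .
\]
Since $F_N\le C$ with high probability, this forces $\varrho\le C$. Therefore
\[
F_N\ge\tfrac12\E_{\mu_N}\hR(f_\theta)+\tfrac\lambda2\varrho^2-C\sqrt v\ge E_N-C\sqrt v,
\]
which completes the proof.\qed

\end{document}
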